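# Sharp minimax remainders for linear and convex aggregation of density estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear and convex aggregation of $M$ arbitrary square integrable functions under the $L_2$ risk, given $n$ observations from a density bounded by $L$. The oracle inequalities of Rigollet and Tsybakov (2007) have remainders $LM/n$ and $4LM/n$, which are optimal in order. We construct aggregates with the strictly smaller remainder $LM/(\sqrt n+\sqrt M)^2$ for all $n$ and $M$. We then find the first two terms of the minimax remainder, with exact constants, when $M/n\to0$ and when $M/n\to\infty$. For $M/n\to0$ the second term involves the first zero of the Airy function and changes form at $M\asymp n^{1/4}$. When $M$ is proportional to $n$, the minimax remainder converges to $L$ times a concave function of $M/n$, which is the same for both problems.

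*Short title:* Sharp remainders in density aggregation.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations with common density $p$ in the class $\mathcal P_0$ of densities on $\mathbb R^d$ bounded by $L$. Write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and scalar product of $L_2(\mathbb R^d)$, and $R_n(T,p)=E\|T-p\|^2$ for the risk of an estimator $T$. We are given a dictionary $p_1,\dots,p_M\in L_2(\mathbb R^d)$ and a nonempty convex set of weights $H\subseteq\mathbb R^M$. With $\mathsf p_\lambda=\sum_j\lambda_jp_j$, the excess risk of $T$ is
$$
\mathcal E(T,p,H)=R_n(T,p)-\inf_{\lambda\in H}\|\mathsf p_\lambda-p\|^2 .
$$
*Linear aggregation* is the case $H=\mathbb R^M$. The main case of *convex aggregation* is $H=\Lambda^M=\{\lambda:\lambda_j\ge0,\ \sum_j\lambda_j\le1\}$. The smallest remainder that an oracle inequality valid for every dictionary can have is
$$
V_n(H)=\sup_{p_1,\dots,p_M}\ \inf_T\ \sup_{p\in\mathcal P_0}\mathcal E(T,p,H).
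$$

Such problems go back to Nemirovski (2000) and Tsybakov (2003) in regression. For densities, Rigollet and Tsybakov (2007) proved that $V_n(\mathbb R^M)\le LM/n$ and that $V_n(H)\le4LM/n$ for compact convex $H$. They also gave lower bounds $cLM/n$ for $M\le c_0n$, where their proof yields $c<0.01$, and noted that the upper bounds are not optimal for larger $M$.

Later work has extended the scope of these results. Birgé (2014) treats families of models and unbounded densities, with a factor larger than one in front of the oracle risk. His Proposition 2 records a lower bound of the above type with constant $0.0139$. Juditsky, Rigollet and Tsybakov (2008) and Bellec (2017) study model selection aggregation. Bellec (2019) obtains the optimal order for convex aggregation of uniformly bounded dictionaries. Dalalyan and Sebbar (2018) and Compton et al. (2026) consider the Kullback–Leibler loss. As far as we know, $V_n(H)$ has been determined only up to a constant factor.

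This paper gives sharp results for $V_n(H)$. First, for all $n$, $M$ and convex $H$,
$$
V_n(H)\le\frac{LM}{(\sqrt n+\sqrt M)^2}. \tag{1.1}
$$
At $M=n$ this is $L/4$, in place of $L$ and $4L$.

Now call $H$ *full* if it is convex, contains the origin and has nonempty interior. Both $\mathbb R^M$ and $\Lambda^M$ are full. Let $a_1=-2.3381\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$, and put $\mu=4^{1/3}|a_1|=3.7115\ldots$ We prove that, for full $H$,
$$
V_n(H)=\frac{LM}{n}\Big\{1-(1+o(1))\,\delta_{n,M}\Big\}\qquad\text{as } M/n\to0, \tag{1.2}
$$
where
$$
\delta_{n,M}=\begin{cases}4(\mu/3)^{3/4}\,n^{-1/4}&\text{if } M\le(3/\mu)^{3/4}n^{1/4},\\[2pt] \mu\,(M/n)^{1/3}+1/M&\text{otherwise.}\end{cases}
$$
At the other end,
$$
1-2\sqrt{n/M}\ \le\ V_n(H)/L\ \le\ 1-2\sqrt{n/M}+3n/M\qquad\text{for all } M\ge n. \tag{1.3}
$$
Finally, $V_n(H)/L$ converges to a limit $F(\gamma)$ when $M/n\to\gamma\in(0,\infty)$. We do not obtain a closed form for $F$. Note also that our aggregates use the value of $L$, whereas those of Rigollet and Tsybakov do not.

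Several ingredients are classical. The shrinkage behind (1.1) is in the spirit of the minimax binomial estimator of Hodges and Lehmann (1950). The link between second order minimaxity and eigenvalue problems is due to Levit (1980) and Bickel (1981). See also Johnstone and MacGibbon (1992) for Poisson means and Donoho and Johnstone (1994) for moment constraints. The risk calculation follows Stein (1981).

In those works the constraint bears directly on the estimated parameter. Here the dictionary is arbitrary, so the projection of $p$ onto its span need not be bounded by $L$, and the empirical coefficients may be far from Gaussian. The main point of (1.2) and (1.3) is that, even so, no dictionary is harder than a histogram up to the second order.

Section 2 proves (1.1). Section 3 constructs the aggregate attaining (1.2), and Section 4 gives the matching lower bounds. Section 5 treats $M$ proportional to $n$, and Section 6 treats dictionaries built from data.

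The map $f\mapsto L^{-1}f(L^{-1/d}\,\cdot)$ sends $\mathcal P_0$ onto the densities bounded by $1$ and divides squared norms by $L$. **All constructions and proofs are therefore written for $L=1$.** Unless stated otherwise, $\gamma=M/n$.

## 2. An oracle inequality for all sample sizes

Let $\Pi$ be the orthogonal projector onto the span of the dictionary, and let $(\phi_j)$ be an orthonormal basis of this span. Set
$$
K(x,y)=\sum_j\phi_j(x)\phi_j(y),\qquad \kappa(x)=K(x,x)/n .
$$
Then $\int K(x,y)^2dy=n\kappa(x)$, $|K(x,y)|\le n\sqrt{\kappa(x)\kappa(y)}$ and $\int\kappa\le\gamma$.

The following lemma, a standard least squares argument, reduces convex aggregation to linear aggregation.

**Lemma 2.1.** *Let $H$ be convex. For an estimator $T$, let $z$ be the projection of $\Pi T$ onto the closure of $\{\mathsf p_\lambda:\lambda\in H\}$, and put $T^H=z+T-\Pi T$. Then $\mathcal E(T^H,p,H)\le\mathcal E(T,p,\mathbb R^M)$.*

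*Proof.* For $\lambda\in H$ we have $(z-\Pi T,z-\mathsf p_\lambda)\le0$. Hence
$$
\|z-\Pi p\|^2-\|\mathsf p_\lambda-\Pi p\|^2\le2(\Pi T-\Pi p,\,z-\mathsf p_\lambda)-\|z-\mathsf p_\lambda\|^2\le\|\Pi(T-p)\|^2 .
$$
Add $\|(I-\Pi)(T-p)\|^2$ to both sides, and use $\|\mathsf p_\lambda-\Pi p\|^2=\|\mathsf p_\lambda-p\|^2-\|p-\Pi p\|^2$. ∎

For a measurable function $w:\mathbb R^d\to[0,1]$, define
$$
\hat p_w(x)=\frac1n\sum_{i=1}^nw(X_i)K(x,X_i).
$$
Its mean is $q=\Pi(wp)$. Its variance at $x$ is
$$
v(x)=\frac1n\Big\{\int K(x,y)^2w(y)^2p(y)\,dy-q(x)^2\Big\}.
$$
Consequently,
$$
0\le v\le\kappa,\qquad \int v=\int\big(\kappa w^2p-q^2/n\big). \tag{2.1}
$$

The choice $w\equiv1$ gives the linear aggregate of Rigollet and Tsybakov. Their convex aggregate is $\hat p_1^H$, so Lemma 2.1 already removes their factor $4$. No further gain is possible for $\hat p_1$ itself. Indeed, if the dictionary consists of indicators of disjoint sets of total measure $a\le 1$, and $p=1$ on these sets, its excess risk is $(M-a)/n$, and $a$ can be arbitrarily small.

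We therefore downweight the observations at which $\kappa$ is large and add a deterministic shift. Put
$$
t=\frac{\sqrt M}{\sqrt n+\sqrt M},\qquad b=\min\big\{1,(1-t)^{3/2}\sqrt\kappa\big\},\qquad w=\frac{1-b}{1+\kappa},\qquad \bar p=\hat p_w+\Pi b .
$$

**Theorem 2.1.** *For all $n,M\ge1$, every dictionary, every convex $H$ and every $p\in\mathcal P_0$,*
$$
R_n(\bar p^H,p)\le\inf_{\lambda\in H}\|\mathsf p_\lambda-p\|^2+\frac{LM}{(\sqrt n+\sqrt M)^2}.
$$

*Proof.* By Lemma 2.1 we may take $H=\mathbb R^M$. Since $\Pi$ is a contraction, (2.1) gives
$$
\mathcal E(\bar p,p,\mathbb R^M)=\|\Pi(b-(1-w)p)\|^2+\int v\le\int\big\{(b-(1-w)p)^2+\kappa w^2p\big\}.
$$
We claim that, at every point,
$$
(b-(1-w)p)^2+\kappa w^2p\le t^3p+(1-t)^3\kappa. \tag{2.2}
$$
By convexity in the value of $p$, it suffices to check $p=0$ and $p=1$. For $p=0$, (2.2) follows from the definition of $b$.

For $p=1$, the left side equals $(1-b)^2\kappa/(1+\kappa)$, which vanishes if $b=1$. If $b<1$, then $\kappa=b^2/(1-t)^3$, and (2.2) reads
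$$
(1-b)^2b^2\le(t^3+b^2)\big((1-t)^3+b^2\big).
$$
With $s=t(1-t)$ we have $1-t^3-(1-t)^3=3s$. The last display thus reduces to $3sb^2\le2b^3+s^3$, which is the arithmetic-geometric mean inequality.

Integrating (2.2) and using $\gamma=t^2/(1-t)^2$, we bound the excess risk by $t^3+(1-t)^3\gamma=t^2$. ∎

## 3. A second order oracle inequality

For small $\gamma$, Theorem 2.1 gains a fraction of about $2\sqrt\gamma$ over $LM/n$. The larger gain $\delta_{n,M}$ will come from a nonlinear correction of $\hat p_w$.

Fix $\varepsilon\in(0,1/4)$. In this section $C$ denotes constants that depend only on $\varepsilon$. We write $t_-=\max(-t,0)$.

The function $u(t)=\mathrm{Ai}(4^{-1/3}t+a_1)$ satisfies
$$
4u''(t)=(t-\mu)u(t),\qquad u(0)=0,\qquad u>0\ \text{ on }(0,\infty). \tag{3.1}
$$

**Lemma 3.1.** *There is a smooth function $\psi$ on $\mathbb R$ with $|\psi'|+|\psi''|\le C$ and $\psi(t)^2\le C(1+|t|)$, such that*
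$$
2\psi'(t)+\psi(t)^2\le t-\mu+\varepsilon+Ct_-^2\qquad\text{for all } t. \tag{3.2}
$$

*Proof.* Take $\psi(t)=2u'(t+\varepsilon)/u(t+\varepsilon)$ for $t\ge-\varepsilon/2$, and extend it smoothly so that it vanishes on $(-\infty,-\varepsilon]$. By (3.1),
$$
2\psi'+\psi^2=t-\mu+\varepsilon\qquad\text{for } t\ge-\varepsilon/2.
$$
On $(-\infty,-\varepsilon/2)$ the left side of (3.2) is bounded, so (3.2) holds there for large $C$.

As $z\to\infty$, $\mathrm{Ai}'(z)/\mathrm{Ai}(z)=-\sqrt z+O(1/z)$ (Olver, 1974, Chapter 11). Hence $\psi^2=t-\mu+\varepsilon+O(t^{-1/2})$ as $t\to\infty$. It follows that $\psi'=O(t^{-1/2})$ and $\psi''=1/2-\psi\psi'=O(1)$. ∎

We also need a familiar approximate form of Stein's identity.

**Lemma 3.2.** *Let $Z=\sum_i\zeta_i$ have variance $v$, where the $\zeta_i$ are independent, centered and bounded in absolute value by $\eta$. If $G$ has a bounded continuous second derivative, then*
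$$
|E\,ZG(Z)-v\,EG'(Z)|\le\tfrac32\,\eta v\|G''\|_\infty .
$$

*Proof.* Put $Z_i=Z-\zeta_i$. By Taylor's formula and independence, $E\zeta_iG(Z)$ differs from $E\zeta_i^2\,EG'(Z_i)$ by at most $\frac12\eta\|G''\|_\infty E\zeta_i^2$. Also $|EG'(Z_i)-EG'(Z)|\le\eta\|G''\|_\infty$. Sum over $i$. ∎

To define the aggregate, set
$$
k=\max\Big\{\gamma,\Big(\frac3{\mu n}\Big)^{3/4}\Big\},\qquad\text{so that}\qquad \delta_{n,M}=\mu k^{1/3}+\frac1{nk}. \tag{3.3}
$$
Since $1/n\le\gamma$, we have $k\to0$ as $\gamma\to0$. Let $\tau\in(0,1)$ be a small constant depending only on $\varepsilon$, to be fixed in the proof. Put
$$
A=1+\frac1\varepsilon,\qquad w=\frac1{1+\kappa/(2A)},\qquad Y=1-\hat p_w,\qquad f=\min\Big\{1,\frac{4\kappa}k\Big\}.
$$
On the set $D=\{x:0<\kappa(x)\le\tau\}$ define
$$
g_1=-(1-2\varepsilon)\kappa^{2/3}\psi\big(Y/\kappa^{1/3}\big),\qquad g_2=b-\frac{Y_-}{2A},\qquad b=\frac{(1-2\varepsilon)\kappa}2+\frac{(1-\varepsilon)f}n,
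$$
and let $g_1=g_2=0$ off $D$. The aggregate is
$$
\tilde p=\hat p_w+\Pi g_1+g_2 .
$$
The term $\Pi g_1$ is the nonlinear shrinkage. The term $g_2$ need not lie in the span of the dictionary. Its role is to compensate for the difference between $p$ and $\Pi p$.

**Theorem 3.1.** *For every $\varepsilon\in(0,1/4)$ there is $\gamma_0>0$, depending only on $\varepsilon$, with the following property. If $M/n\le\gamma_0$, then for every dictionary, every convex $H$ and every $p\in\mathcal P_0$,*
$$
R_n(\tilde p^H,p)\le\inf_{\lambda\in H}\|\mathsf p_\lambda-p\|^2+\frac{LM}n\big\{1-(1-3\varepsilon)\delta_{n,M}\big\}.
$$

*Proof.* By Lemma 2.1 we may take $H=\mathbb R^M$. Write $\hat p=\hat p_w$, $Z=\hat p-q$, $r=(1-w)p$ and $h=1-p$.

On $D$ we have $g_1^2\le C(\kappa^{4/3}+\kappa|Y|)$, $f\le4\kappa/k$ and $Y_-\le|\hat p|$. Hence $E\|g_1\|^2$ and $E\|g_2\|^2$ are finite, which justifies the uses of Fubini's theorem below.

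**Decomposition of the risk.** Since $\hat p-p=Z-\Pi r-(p-\Pi p)$,
$$
\begin{aligned}
\|\tilde p-p\|^2-\|p-\Pi p\|^2={}&\|Z\|^2+2(Z,g_1-r)+\|\Pi(g_1-r)\|^2\\
&+2(g_2,\hat p-p)+2(g_2,\Pi g_1)+\|g_2\|^2 .
\end{aligned}
$$
We have $E(Z,r)=0$, and
$$
\|\Pi(g_1-r)\|^2\le(1+\varepsilon)\|g_1\|^2+A\|r\|^2,\qquad 2(g_2,\Pi g_1)+\|g_2\|^2\le\varepsilon\|g_1\|^2+A\|g_2\|^2 .
$$
Therefore
$$
\mathcal E(\tilde p,p,\mathbb R^M)\le\int(v+Ar^2)+\int_D(S_1+S_2), \tag{3.4}
$$
where
$$
S_1=E\big[2Zg_1+(1+2\varepsilon)g_1^2\big],\qquad S_2=E\big[Ag_2^2+2g_2(\hat p-p)\big].
$$

**Bound on $S_1$.** Fix $x\in D$. Then $g_1(x)=G(Z(x))$, where
$$
G(z)=-(1-2\varepsilon)\kappa^{2/3}\psi\big((1-q-z)/\kappa^{1/3}\big).
$$
By Lemma 3.1, $|G'|\le C\kappa^{1/3}$ and $|G''|\le C$. Take $\tau$ so small that $2|G'|\le\varepsilon$.

Since $w\sqrt\kappa\le\sqrt{A/2}$ everywhere, the $n$ centered summands of $Z(x)$ are bounded by $\sqrt{2A\kappa(x)}$. Lemma 3.2 and $v\le\kappa$ give
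$$
2E\,Zg_1\le2v\,EG'(Z)+C\kappa^{3/2}\le2\kappa\,EG'(Z)+\varepsilon(\kappa-v)+C\kappa^{3/2}.
$$
Because $(1+2\varepsilon)(1-2\varepsilon)\le1$,
$$
2\kappa G'(Z)+(1+2\varepsilon)g_1^2\le(1-2\varepsilon)\kappa^{4/3}\,(2\psi'+\psi^2)\big(Y/\kappa^{1/3}\big).
$$
Applying (3.2), we obtain
$$
S_1\le\varepsilon(\kappa-v)+(1-2\varepsilon)\big\{\kappa\,EY-(\mu-\varepsilon)\kappa^{4/3}\big\}+C\kappa^{2/3}EY_-^2+C\kappa^{3/2}. \tag{3.5}
$$

**Bound on $S_2$.** We have $\hat p-p=h-Y$ with $h\ge0$, so $Y_-(\hat p-p)\ge Y_-^2$. Since $b\ge0$, we also have $g_2^2\le b^2+Y_-^2/(4A^2)$. Hence
$$
S_2\le Ab^2+2b(q-p)-\frac3{4A}EY_-^2 .
$$
Now use $q-p=h-EY$ and $b^2\le\kappa^2/2+2f/n^2$. This gives
$$
S_2\le(1-2\varepsilon)\kappa(h-EY)+\frac{2(1-\varepsilon)f}n(q-p)+\frac{2Af}{n^2}+C\kappa^{3/2}-\frac3{4A}EY_-^2. \tag{3.6}
$$

Add (3.5) and (3.6). The terms $\kappa\,EY$ cancel. Fix $\tau$ so small that the total coefficient of $EY_-^2$ is negative and the terms in $\kappa^{3/2}$ add up to at most $\varepsilon\kappa^{4/3}$. Choose $\gamma_0$ so small that $2A/n\le\varepsilon$. Put $\rho=1-3\varepsilon$. As $\mu>2$, we have $(1-2\varepsilon)(\mu-\varepsilon)-\varepsilon\ge\rho\mu$. Thus, on $D$,
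$$
S_1+S_2\le\varepsilon(\kappa-v)+S,\qquad S=(1-2\varepsilon)\kappa h-\rho\mu\kappa^{4/3}+\frac{2(1-\varepsilon)f(q-p)+\varepsilon f}n .
$$

Insert this in (3.4). Since $\kappa-v\ge0$, we may integrate $\varepsilon(\kappa-v)$ over all of $\mathbb R^d$. Then apply (2.1) to $(1-\varepsilon)\int v$. The identity $A(1-w)=\kappa w/2$ gives $(1-\varepsilon)\kappa w^2p+Ar^2\le(1-\varepsilon)\kappa wp$. We arrive at
$$
\mathcal E(\tilde p,p,\mathbb R^M)\le\int\Psi,\qquad \Psi=\varepsilon\kappa+(1-\varepsilon)\big(\kappa wp-q^2/n\big)+S\,\mathbf 1_D. \tag{3.7}
$$

**A pointwise bound on $\Psi$.** Put
$$
\alpha=\frac\mu3k^{4/3}-\frac1n\ge0,\qquad \beta=\frac{4\mu}3k^{1/3}.
$$
By (3.3), either $\alpha=0$ or $k=\gamma$. In both cases $\beta-\alpha/\gamma=\delta_{n,M}$. Moreover,
$$
(\alpha+1/n)f\le\beta\kappa\le\mu\kappa^{4/3}+(\alpha+1/n)f. \tag{3.8}
$$
Indeed, $(\alpha+1/n)f=\beta\min(k/4,\kappa)$, and for $\kappa>k/4$ the second inequality is Young's inequality $\frac43k^{1/3}\kappa\le\kappa^{4/3}+\frac13k^{4/3}$.

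Decrease $\gamma_0$ so that $\beta\le\min\{\varepsilon/2,\ (1-\varepsilon)\tau/(2A+\tau)\}$. We claim that
$$
\Psi\le(1-\rho\beta)\kappa+\rho\alpha p\qquad\text{everywhere}. \tag{3.9}
$$
If $\kappa=0$, then $\Psi\le0$. If $\kappa>\tau$, then $\Psi\le\kappa\{1-(1-\varepsilon)(1-w)\}\le(1-\beta)\kappa$.

On $D$ we use $w\le1$ and
$$
-q^2+2f(q-p)\le f^2-2fp\le-f+2fh
$$
to get
$$
\Psi\le\kappa-\rho\big(\mu\kappa^{4/3}+f/n\big)-(\varepsilon\kappa-2f/n)h .
$$
By (3.8) and $f\le p+fh$, we have $\mu\kappa^{4/3}+f/n\ge\beta\kappa-\alpha p-\alpha fh$. Hence
$$
\Psi\le(1-\rho\beta)\kappa+\rho\alpha p-\big\{\varepsilon\kappa-(\alpha+2/n)f\big\}h .
$$
The expression in braces is at least $(\varepsilon-2\beta)\kappa\ge0$, again by (3.8). This proves (3.9).

Finally, (3.7) and (3.9) give
$$
\mathcal E(\tilde p,p,\mathbb R^M)\le(1-\rho\beta)\gamma+\rho\alpha=\gamma(1-\rho\,\delta_{n,M}).\qquad∎
$$

## 4. Lower bounds and sharp optimality

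We first compare the different sets of weights.

**Lemma 4.1.** *If $H\subseteq\mathbb R^M$ is full, then $V_n(\Lambda^M)\le V_n(H)\le V_n(\mathbb R^M)$. If $M\ge2$, then also $V_n(\mathbb R^{M-1})\le V_n(\Lambda^M)$.*

*Proof.* A full set contains the image of $\Lambda^M$ under an invertible linear map. This map can be absorbed in the dictionary, and enlarging the set of weights can only increase the excess risk. This proves the first inequality. The second is Lemma 2.1.

For the last one, note that $\|\Pi p\|\le1$ for $p\in\mathcal P_0$. In a space of dimension at most $M-1$, the unit ball lies in the convex hull of $M$ suitable points. Take these points as the new dictionary. ∎

Both lower bounds below use dictionaries of probability densities.

**Theorem 4.1.** *For every $\varepsilon>0$ there is $\gamma_1>0$, depending only on $\varepsilon$, such that $M/n\le\gamma_1$ implies*
$$
V_n(\Lambda^M)\ge\frac{LM}n\big\{1-(1+\varepsilon)\delta_{n,M}\big\}.
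$$

*Proof.* Integration by parts in (3.1) gives $\int_0^\infty(4u'^2+tu^2)\,dt=\mu\int_0^\infty u^2dt$. Cutting $u$ off near $0$ and $\infty$ and normalizing, we find a smooth function $u_\varepsilon$ with compact support in $(0,\infty)$ such that
$$
\int u_\varepsilon^2\,dt=1,\qquad\int\big(4u_\varepsilon'^2+tu_\varepsilon^2\big)\,dt\le\mu+\varepsilon .
$$
Let $k$ be as in (3.3) and put $a=\gamma/k\le1$. Draw $\xi_1,\dots,\xi_M$ independently with density $u_\varepsilon^2$, and set $\theta_j=1-k^{1/3}\xi_j$. For small $\gamma_1$, all $\theta_j$ lie in a compact subset of $(1/2,1)$.

Take disjoint sets $I_1,\dots,I_M$ of measure $a/M$, and let $p_j=(M/a)\mathbf 1_{I_j}$. For $\eta\in(0,1)$, let $p_0$ be the uniform density on a further disjoint set of measure $1/\eta$. With $\bar\theta=M^{-1}\sum_j\theta_j$, the density
$$
p^\theta=\sum_{j=1}^M\theta_j\mathbf 1_{I_j}+(1-a\bar\theta)p_0
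$$
belongs to $\mathcal P_0$. Choosing $\lambda_j=a\theta_j/M$ shows that $\inf_{\lambda\in\Lambda^M}\|\mathsf p_\lambda-p^\theta\|^2\le\eta$. If $\hat\theta_j$ is the mean value of an estimator $T$ on $I_j$, then
$$
\|T-p^\theta\|^2\ge\frac aM\sum_j(\hat\theta_j-\theta_j)^2 .
$$

We apply the matrix van Trees inequality (see Gill and Levit, 1995). It states that
$$
E(\hat\theta-\theta)(\hat\theta-\theta)^\top\succeq\big(E\,\mathcal I(\theta)+\mathcal I_0\big)^{-1},
$$
where $\mathcal I(\theta)$ and $\mathcal I_0$ are the Fisher information matrices of the sample and of the prior. Here the likelihood is multinomial, and with $\mathbf e=(1,\dots,1)^\top$,
$$
\mathcal I(\theta)=\frac1k\Big\{\mathrm{diag}(1/\theta_j)+\frac{a}{M(1-a\bar\theta)}\,\mathbf e\mathbf e^\top\Big\},\qquad \mathcal I_0=4k^{-2/3}\Big(\int u_\varepsilon'^2\Big)\mathrm{Id}.
$$
Set $m=E(1/\theta_1)+4k^{1/3}\int u_\varepsilon'^2$. For small $\gamma_1$,
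$$
1\le m\le1+(\mu+2\varepsilon)k^{1/3}\le1+(1+\varepsilon)\mu k^{1/3}.
$$
The inverse of $E\,\mathcal I(\theta)+\mathcal I_0$ has the eigenvalue $k/m$ with multiplicity $M-1$. Its remaining eigenvalue is at least $(1-a)k/m$. This is trivial if $a=1$, and otherwise follows from $m+a/(1-a)\le m/(1-a)$.

The Bayes risk is therefore at least
$$
\frac aM\cdot\frac{k(M-a)}m=\frac\gamma m\Big(1-\frac1{nk}\Big)\ge\gamma\Big\{1-\frac1{nk}-(1+\varepsilon)\mu k^{1/3}\Big\}.
$$
Subtract $\eta$, let $\eta\to0$, and use (3.3). ∎

**Theorem 4.2.** *For all $M\ge n\ge1$, we have $V_n(\Lambda^M)\ge L\big(1-2\sqrt{n/M}\big)$.*

*Proof.* Let $m=\lceil\sqrt{nM}\rceil$, so that $n\le m\le M$. Take disjoint sets $I_1,\dots,I_M$ of measure $1/m$, and let $p_j=m\mathbf 1_{I_j}$. Draw a uniform $m$-element subset $J$ of $\{1,\dots,M\}$ and put $p=m^{-1}\sum_{j\in J}p_j$. Then $p\in\mathcal P_0$ and the oracle risk is zero.

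Suppose that the sample visits $i\le n$ distinct sets. The posterior law of $J$ is uniform on the subsets containing the visited indices. For $i<M$, each other index belongs to $J$ with probability $(m-i)/(M-i)$. The posterior risk is thus
$$
\Big(1-\frac im\Big)\frac{M-m}{M-i}\ge\Big(1-\frac nm\Big)\Big(1-\frac mM\Big)\ge1-2\sqrt{\frac nM}+\frac{n-1}M .
$$
The case $i=M$ requires $M=n$, for which the asserted bound is negative. ∎

Combining Theorems 2.1, 3.1, 4.1 and 4.2 with Lemma 4.1 and the inequality $(1+x)^{-2}\le1-2x+3x^2$ for $x\ge0$, we obtain the main result.

**Corollary 4.1.** *Relations (1.2) and (1.3) hold for every full $H$, in particular for linear and convex aggregation. The $o(1)$ in (1.2) is uniform in $H$, $L$ and $d$, and $M$ may be fixed or may grow. The expansion (1.2) is attained by $\tilde p^H$ with $\varepsilon\to0$ slowly enough, and (1.3) is attained by $\bar p^H$.*

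## 5. Dictionaries of size proportional to the sample

**Theorem 5.1.** *There is a nondecreasing concave function $F$ on $(0,\infty)$ such that $V_n(H)\to LF(\gamma)$ whenever $n\to\infty$, $M/n\to\gamma\in(0,\infty)$ and $H\subseteq\mathbb R^M$ is full. It satisfies $F(\gamma)\le\gamma/(1+\sqrt\gamma)^2$ and*
$$
F(\gamma)=\gamma-(\mu+o(1))\gamma^{4/3}\quad(\gamma\to0),\qquad F(\gamma)=1-2\gamma^{-1/2}+O(1/\gamma)\quad(\gamma\to\infty).
$$

*Proof.* Suppose that we observe a Poisson process on $\mathbb R^d$ with intensity $p$, where $0\le p\le1$ and $\int p=\nu$. Let $U(\nu,M)$ be the analogue of $V_n(\mathbb R^M)$ for estimating $p$ in this model. It is nondecreasing in $M$. The zero estimator gives $U\le\nu$, and the zero dictionary with $\|p\|\to0$ gives $U\ge0$.

We first show that $U$ is superadditive. Let $Q$ be the law of a Poisson process with a positive integrable intensity; it dominates the model. We may restrict attention to estimators with $\|T\|^2\le\nu$, which form a weakly compact convex subset of $L_2(Q;L_2(\mathbb R^d))$. On this set each excess risk is convex and continuous, hence weakly lower semicontinuous. By the minimax theorem (Sion, 1958), the minimax excess risk of a dictionary is the supremum of its Bayes excess risks over finitely supported priors.

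Move two such problems onto complementary half-spaces by measure-preserving maps. Take the union of the dictionaries and the product of the priors. The Bayes risks add, and so do the oracle risks. Hence
$$
U(\nu_1+\nu_2,M_1+M_2)\ge U(\nu_1,M_1)+U(\nu_2,M_2).
$$
By Fekete's lemma, the limit $F(\gamma)=\lim_{\nu\to\infty}U(\nu,\lfloor\gamma\nu\rfloor)/\nu$ exists. The same inequality shows that $F$ is midpoint concave. Being nondecreasing, it is concave and continuous.

After a dilation, $U(\nu,M)/\nu$ is the minimax remainder over $\mathcal P_0$ for a sample of Poisson size with mean $\nu$. Put $\nu_\pm=n\pm n^{2/3}$. An estimator for one sampling scheme can be run in the other, with output $0$ when there are too few observations. This costs at most the probability of that event, and auxiliary randomization is removed by Jensen's inequality. Thus, uniformly in $M$,
$$
U(\nu_+,M)/\nu_+-o(1)\le V_n(\mathbb R^M)\le U(\nu_-,M)/\nu_-+o(1).
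$$
Monotonicity in $M$ and continuity of $F$ give the convergence for $H=\mathbb R^M$. Lemma 4.1 extends it to full $H$. The bound and the expansions follow from (1.1)–(1.3). ∎

Together with Corollary 4.1, this shows that $V_n(H)=(1+o(1))\,LF(M/n)$ as $n\to\infty$, uniformly over all $M\ge1$ and all full $H$.

## 6. Aggregation after sample splitting

Let $n=m+\ell$. Build estimators $\hat p_{m,1},\dots,\hat p_{m,M}$ from $m$ observations and aggregate them as in Section 2 using the other $\ell$. Following Rigollet and Tsybakov (2007), average the results over any fixed family of splits, and call the average $p^*$.

**Corollary 6.1.** *For every convex $H$ and every $p\in\mathcal P_0$,*
$$
R_n(p^*,p)\le\inf_{\lambda\in H}R_m\Big(\sum_{j=1}^M\lambda_j\hat p_{m,j},\,p\Big)+\frac{LM}{(\sqrt\ell+\sqrt M)^2}.
$$
*If $M/\ell\le\gamma_0$ and the aggregate of Section 3 is used instead, the remainder is $(LM/\ell)\{1-(1-3\varepsilon)\delta_{\ell,M}\}$.*

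*Proof.* For each split, apply Theorem 2.1 or Theorem 3.1 conditionally on the $m$ training observations, and bound the expected infimum by the infimum of the expectations. Convexity of the squared norm carries the bound over to the average. ∎

## References

Bellec, P. C. (2017). Optimal exponential bounds for aggregation of density estimators. *Bernoulli* **23**, 219–248.

Bellec, P. C. (2019). Localized Gaussian width of $M$-convex hulls with applications to Lasso and convex aggregation. *Bernoulli* **25**. arXiv:1705.10696.

Bickel, P. J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Ann. Statist.* **9**, 1301–1309.

Birgé, L. (2014). Model selection for density estimation with $\mathbb L_2$-loss. *Probab. Theory Related Fields* **158**, 533–574.

Compton, S., Lugosi, G., Mourtada, J., Qian, J. and Zhivotovskiy, N. (2026). Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142.

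Dalalyan, A. S. and Sebbar, M. (2018). Optimal Kullback–Leibler aggregation in mixture density estimation by maximum likelihood. *Math. Stat. Learn.* **1**, 1–35.

Donoho, D. L. and Johnstone, I. M. (1994). Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probab. Theory Related Fields* **99**, 277–303.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1**, 59–79.

Hodges, J. L. and Lehmann, E. L. (1950). Some problems in minimax point estimation. *Ann. Math. Statist.* **21**, 182–197.

Johnstone, I. M. and MacGibbon, K. B. (1992). Minimax estimation of a constrained Poisson vector. *Ann. Statist.* **20**, 807–831.

Juditsky, A., Rigollet, P. and Tsybakov, A. B. (2008). Learning by mirror averaging. *Ann. Statist.* **36**, 2183–2206.

Levit, B. Y. (1980). On asymptotic minimax estimates of the second order. *Theory Probab. Appl.* **25**, 552–568.

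Nemirovski, A. (2000). Topics in non-parametric statistics. *Lecture Notes in Math.* **1738**. Springer.

Olver, F. W. J. (1974). *Asymptotics and Special Functions.* Academic Press.

Rigollet, P. and Tsybakov, A. B. (2007). Linear and convex aggregation of density estimators. *Math. Methods Statist.* **16**, 260–280. arXiv:math/0605292.

Sion, M. (1958). On general minimax theorems. *Pacific J. Math.* **8**, 171–176.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9**, 1135–1151.

Tsybakov, A. B. (2003). Optimal rates of aggregation. In *Learning Theory and Kernel Machines*, 303–313. Springer.
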